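\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ec}{E_{\mathrm c}}
\newcommand{\osc}{\operatorname{osc}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Sharp Computational Threshold for Wasserstein Policy Gradient and Continuous-Action Planning}
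\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein policy gradient (WPG) improves a policy by moving sampled actions along the gradient of its soft Q-function and adding noise. Its known global rates are exponentially small in the inverse temperature, and its known fast rates hold only near the optimum. We determine exactly how far the geometry of the optimal policy makes a discounted Markov decision process tractable, both for WPG and for arbitrary algorithms. Suppose that the optimal Q-function is $\mu$-strongly concave in the action $a\in\R^d$ and that transition probabilities have $\Lambda$-Lipschitz action gradients. For every discount factor $\gamma$, a computational phase transition occurs at
\[
\Ec=\frac{(2-\gamma)\mu}{\gamma^2\Lambda}.
\]
If the initial value gap is below $\Ec$, WPG converges at a rate independent of the temperature, even when its Gibbs policies are metastable. A log-Sobolev inequality for the optimal policy alone suffices for this result. If the span of the optimal value is below $\Ec$, a density-free variant solves finite-state problems in polynomial time at every temperature, including zero. If these quantities may exceed $\Ec$ by any fixed factor larger than one, the WPG flow can take exponential time, and every randomized algorithm needs $e^{\Omega(d)}$ queries on instances with polynomially many states and known transitions.
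\end{abstract}

\section{Introduction}\label{sec:intro}

Many reinforcement learning (RL) methods for continuous control improve actions by following the gradient of a critic, because maximizing or normalizing the critic over $\R^d$ is too expensive. Examples include deterministic policy gradient~\cite{silver}, soft actor--critic~\cite{haarnoja} and Wasserstein policy optimization~\cite{zhang,pfau}. Wasserstein policy gradient (WPG) is the nonparametric form of this step. At temperature $\tau>0$, its flow and its discretization with step size $\eta$ are
\begin{gather}
\partial_t\pi_t=-\diver_a\bigl(\pi_t\nabla_aQ^{\pi_t}\bigr)+\tau\Delta_a\pi_t,\label{eq:WPGF}\tag{\texttt{WPGF}}\\
\pi_{k+1}(\cdot\mid s)=\Bigl(\bigl(\mathrm{Id}+\eta\nabla_aQ^{\pi_k}(s,\cdot)\bigr)_\#\pi_k(\cdot\mid s)\Bigr)*\mathcal N(0,2\tau\eta I_d),\label{eq:WPG}\tag{\texttt{WPG}}
\end{gather}
where $Q^\pi$ is the soft Q-function of the policy $\pi$.

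Zhu, Gao and Li~\cite{zgl} proved that both dynamics converge globally in discounted Markov decision processes (MDPs). Their global rate comes from a log-Sobolev inequality (LSI) for all the Gibbs policies $\propto e^{Q^{\pi_t}/\tau}$ along the trajectory, and it is of order $e^{-C/\tau}$. They also proved much faster local rates, which depend only on the LSI constant of the optimal policy $\pi^\star$ or on the strong concavity of the optimal Q-function $Q^\star$. These local results need a value gap of order $(1-\gamma)^2$ and, in the LSI case, also of order $\tau$. The two regimes leave open which problems WPG solves efficiently:
\begin{quote}
\itshape When does the geometry of the optimal policy alone make WPG efficient? When it does not, can another algorithm do better?
\end{quote}

The difficulty is that an algorithm never sees $Q^\star$. It sees the Q-function of its current value estimate, which can have deep spurious wells even if $Q^\star$ is strongly concave. A positive answer must therefore work without mixing. It must also account for policy evaluation, since the soft value contains the entropy of a policy that is available only through samples. A negative answer must hide a good action inside a strongly concave function, consistently with the Bellman equation.

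Other guarantees for such methods use the geometry of every critic encountered. \v{S}i\v{s}ka and Zhang~\cite{siska} use an LSI along the flow. The Langevin actor--critic bounds of Huang et al.~\cite{huang} have sampling constants that are exponential in $1/\tau$ for multimodal critics and polynomial when every critic is strongly concave. In linear-quadratic control, where the Gibbs policies are Gaussian, the exponential factor disappears~\cite{zglLQ}. Bhandari and Russo~\cite{bhandari} exclude suboptimal stationary points through a condition on the one-step problem of every policy. For finite horizons they need this condition only at the optimal value.

Existing lower bounds address other questions. Li et al.~\cite{li} prove exponential time for one algorithm, softmax policy gradient. Chow and Tsitsiklis~\cite{chow} treat general Lipschitz models, with no concavity. The closest analogue is due to Weisz, Amortila and Szepesv\'ari~\cite{weisz}, who show that linear realizability of $Q^\star$ does not make planning tractable. We study concavity of $Q^\star$, the structure imposed by normalized advantage functions and input-convex critics~\cite{gu,amos}, and we find the exact point at which tractability is lost.

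\paragraph{Contributions.}
Let $\mu$ measure the curvature of $Q^\star$ and $\Lambda$ that of the transition probabilities (Section~\ref{sec:standing}). Both questions are answered by the \emph{critical gap}
\begin{equation}\label{eq:Ec}
\Ec:=\frac{(2-\gamma)\mu}{\gamma^2\Lambda}.
\end{equation}
\begin{itemize}[itemsep=0.5em]
\item \emph{Fast convergence of WPG below $\Ec$.}
We prove a gradient-dominance inequality that uses only the LSI of $\pi^\star$ (Proposition~\ref{prop:dominance}). From any initial value gap below $\Ec$, the flow then converges at a rate independent of $\tau$, $d$ and the reward range, and the discrete update needs polynomially many iterations (Theorem~\ref{thm:wpg}). The state space is general.

\item \emph{Polynomial-time planning below $\Ec$.}
We construct a soft Bellman backup from Langevin chains that need not mix, with no density or entropy oracle (Proposition~\ref{prop:backup}). It solves every finite-state problem with strongly concave $Q^\star$ and $\osc V^\star<\Ec$ in polynomial time, uniformly down to $\tau=0$ and without a warm start (Theorem~\ref{thm:planner}).

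\item \emph{Exponential lower bounds above $\Ec$.}
For every $\gamma$ and $\varepsilon$, we construct problems with strongly concave $Q^\star$ whose span and initial gap are at most $(1+\varepsilon)\Ec$. Merely reducing the gap below $\Ec$ takes the flow time $e^{\Omega(1/\tau)}$, and takes any algorithm $e^{\Omega(d)}$ queries (Theorem~\ref{thm:lower}). In the worst case, annealing, restarts, optimism and other policy geometries therefore cannot enlarge the range of gaps that WPG handles efficiently.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model and recalls the facts taken from~\cite{zgl}. Section~\ref{sec:dominance} proves gradient dominance. Sections~\ref{sec:wpg},~\ref{sec:planner} and~\ref{sec:lower} state and prove the three theorems. Two technical arguments are deferred to the appendices. We write $|\cdot|$ for the Euclidean norm, $\osc f:=\sup f-\inf f$ for the span of $f$, and $\nu(f):=\int f\,\dd\nu$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz.

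\section{Model Setup and Wasserstein Policy Gradient}\label{sec:model}

Section~\ref{sec:mdp} introduces the Bellman operators, Section~\ref{sec:standing} defines $\mu$ and $\Lambda$, and Section~\ref{sec:facts} records two known properties of WPG.

\subsection{MDP Setup and Soft Bellman Operators}\label{sec:mdp}

We use the model of~\cite{zgl}. The state space $\cS$ is standard Borel, the action space is $\R^d$, and $\gamma\in(0,1)$. The kernel $P$ has a density $p(s'\mid s,a)$ with respect to a $\sigma$-finite measure $\mathfrak m$. Statewise statements and suprema over states are understood up to $\mathfrak m$-null sets. The reward is $r(s,a)-\beta|a|^2/2$, with $r$ bounded and $\beta>0$.

Let $\rho_\beta:=\mathcal N(0,(\tau/\beta)I_d)$. For a bounded function $V$ on $\cS$ and an action law $\nu$, set $(PV)(s,a):=\int V(s')P(\dd s'\mid s,a)$ and
\[
Q_V:=r+\gamma PV-\frac\beta2|a|^2,\qquad
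(T^\nu V)(s):=\int(r+\gamma PV)(s,a)\,\nu(\dd a)-\tau\KL(\nu\,\|\,\rho_\beta).
\]
Let $T^\star V:=\sup_\nu T^\nu V$, and let $G[V]_s\propto e^{Q_V(s,\cdot)/\tau}$ be the Gibbs policy of $V$. The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
T^\star V=\tau\log\int e^{Q_V/\tau}\,\dd a-\frac{\tau d}2\log\frac{2\pi\tau}\beta,\qquad
(T^\star V-T^\nu V)(s)=\tau\KL(\nu\,\|\,G[V]_s).
\end{equation}

A policy $\pi=(\pi_s)$ is \emph{admissible} if it is measurable and $\sup_s\KL(\pi_s\,\|\,\rho_\beta)<\infty$. The operators $T^\pi$ and $P^\pi$ use the law $\pi_s$ at state $s$. Both $T^\pi$ and $T^\star$ are $\gamma$-contractions in the sup norm, with fixed points $V^\pi\le V^\star$. We write
\[
Q^\pi:=Q_{V^\pi},\quad Q^\star:=Q_{V^\star},\quad\pi^\star:=G[V^\star],\quad W^\pi:=V^\star-V^\pi,\quad E^\pi:=\|W^\pi\|_\infty,
\]
and use $V_t,W_t,E(t)$ along the flow and $V_k,W_k,E_k$ along the iterates. Our values differ from those of~\cite{zgl} by one additive constant, which affects neither the gaps nor the dynamics. For every bounded $V$,
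\begin{equation}\label{eq:pdl}
V^\pi-V=\sum_{n\ge0}(\gamma P^\pi)^n(T^\pi V-V).
\end{equation}

Sections~\ref{sec:planner} and~\ref{sec:lower} also allow $\tau=0$. In that case $\rho_\beta:=\delta_0$ and $T^\nu V:=\nu(Q_V)$, so $T^\star V=\max_aQ_V$. For every $\tau\ge0$, if $Q_V(s,\cdot)$ is $\alpha$-strongly concave and $L$-smooth, then $\alpha\le\beta\le L$, and comparison with two Gaussian integrals gives
\begin{equation}\label{eq:laplace}
\Bigl|(T^\star V)(s)-\max_aQ_V(s,a)\Bigr|\le\frac{\tau d}2\log\frac L\alpha.
\end{equation}

\subsection{Standing Assumptions}\label{sec:standing}

The first assumption is the regularity required in~\cite{zgl}, and it is in force throughout.

\begin{assumption}[Action regularity]\label{ass:regular}
The reward $r$ is bounded, and $r(s,\cdot)$ is $G_r$-Lipschitz and $L_r$-smooth. The density $p(s'\mid s,a)$ is jointly measurable and $C^1$ in $a$, with
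\[
\int|\nabla_ap(s'\mid s,a)|\,\mathfrak m(\dd s')\le G_p,\qquad
\int|\nabla_ap(s'\mid s,a)-\nabla_ap(s'\mid s,\bar a)|\,\mathfrak m(\dd s')\le L_p|a-\bar a|.
\]
\end{assumption}

We fix a constant $\Lambda>0$ such that
\begin{equation}\label{eq:Lambda}
(Pf)(s,\cdot)\text{ is }(\Lambda\osc f)\text{-smooth for every bounded measurable }f.
\end{equation}
Equivalently, $a\mapsto P(B\mid s,a)$ is $\Lambda$-smooth for every measurable $B\subset\cS$. The choice $\Lambda=L_p/2$ always works, but the best constant can be much smaller.

\begin{assumption}[Optimal-policy geometry]\label{ass:geometry}
For some $\mu>0$, one of the following holds at every state.
\begin{enumerate}[label=(\alph*)]
\item $\tau>0$, and $\pi^\star_s$ satisfies $\mathrm{LSI}(\mu/\tau)$. That is, for every probability density $\nu$,
\[
\tau^2\cI(\nu\,\|\,\pi^\star_s)\ge2\mu\tau\KL(\nu\,\|\,\pi^\star_s),\qquad\text{where }\cI(\nu\,\|\,p):=\int|\nabla\log(\nu/p)|^2\,\dd\nu.
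\]
\item $Q^\star(s,\cdot)$ is $\mu$-strongly concave.
\end{enumerate}
\end{assumption}

Scores are understood in the weak sense, as in~\cite{zgl}. For $\tau>0$, condition~(b) implies~(a)~\cite[Proposition~3.1]{bobkov}. Nothing is assumed about $Q^\pi$ for $\pi\ne\pi^\star$.

\subsection{Known Properties of the Dynamics}\label{sec:facts}

\begin{enumerate}
\item[(F1)] \emph{The flow}~\cite[Theorem~1, its proof, and Lemma~3]{zgl}. From every admissible $\pi_0$, \eqref{eq:WPGF} has a unique weak solution, and $\pi_t(\cdot\mid s)$ is the law of $A_t$, where $\dd A_t=\nabla_aQ^{\pi_t}(s,A_t)\,\dd t+\sqrt{2\tau}\,\dd B_t$. The values $V_t$ are nondecreasing, locally Lipschitz in the sup norm for $t>0$, and statewise continuous at $t=0$. For almost every $t$,
\[
\dot V_t(s)\ge\tau^2\cI\bigl(\pi_t(\cdot\mid s)\,\|\,G[V_t]_s\bigr).
\]
\item[(F2)] \emph{One Euler step}~\cite[proof of Lemma~7 with $\zeta=\frac12$, before the LSI is applied]{zgl}; see also~\cite{vempala,bala}. Let $Q_V(s,\cdot)$ be $L$-smooth, let $A\sim\nu_0$ with $\KL(\nu_0\,\|\,\rho_\beta)<\infty$, and let $\nu_t$ be the law of $A+t\nabla_aQ_V(s,A)+\sqrt{2\tau}B_t$. Then $\KL(\nu_t\,\|\,G[V]_s)$ is continuous at $0$ and locally absolutely continuous for $t>0$. For almost every $t\le1/(4L)$,
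\[
\frac{\dd}{\dd t}\KL(\nu_t\,\|\,G[V]_s)\le-\frac\tau2\cI(\nu_t\,\|\,G[V]_s)+6dL^2t.
\]
\end{enumerate}

\section{Gradient Dominance from the Optimal Policy}\label{sec:dominance}

This section shows that, below $\Ec$, every nearly stationary action law makes progress toward $V^\star$, even if it sits in a spurious well. Here and in Sections~\ref{sec:wpg} and~\ref{sec:planner}, fix $0<\bar E<\Ec$ and set
\begin{equation}\label{eq:constants}
\omega:=1-\sqrt{\bar E/\Ec}\in(0,1),\qquad q:=\max\Bigl\{\gamma,\ 1-\Bigl(1-\frac\gamma2\Bigr)\omega\Bigr\}<1.
\end{equation}

We use a classical interpolation inequality~\cite{glaeser}. If $f:\R^d\to[0,B]$ is $L$-smooth, then Taylor's inequality at the points $a\pm\nabla f(a)/L$ gives
\begin{equation}\label{eq:landau}
|\nabla f|^2\le2L\min\{f,B-f\}\le LB.
\end{equation}
In particular, \eqref{eq:Lambda} implies
\begin{equation}\label{eq:gradP}
|\nabla_aPf|\le\sqrt\Lambda\,\osc f.
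\end{equation}

\begin{lemma}[Height and slope of the continuation gap]\label{lem:slope}
Let $0\le W\le E\le\bar E$, fix $s$, and set $g:=\gamma(PW)(s,\cdot)$. Then $g\ge0$ and
\[
g+\frac{|\nabla g|^2}{2\mu(1-\omega)}\le qE\qquad\text{on }\R^d.
\]
\end{lemma}

\begin{proof}
The function $g$ takes values in $[0,\gamma E]$ and is $\gamma\Lambda E$-smooth. By~\eqref{eq:landau}, the left-hand side is at most
\[
g+\frac{\gamma\Lambda E}{\mu(1-\omega)}\min\{g,\gamma E-g\}.
\]
This expression is piecewise affine in $g$ and is largest at $g=\gamma E$ or $g=\gamma E/2$. The first value is $\gamma E$. Since $\gamma^2\Lambda/(2\mu)=(1-\gamma/2)/\Ec$ and $E/\Ec\le(1-\omega)^2$, the second is
\[
E\Bigl[\frac\gamma2+\Bigl(1-\frac\gamma2\Bigr)\frac{E}{(1-\omega)\Ec}\Bigr]\le E\Bigl[1-\Bigl(1-\frac\gamma2\Bigr)\omega\Bigr].\qedhere
\]
\end{proof}

\begin{proposition}[Gradient dominance below the critical gap]\label{prop:dominance}
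Let Assumption~\ref{ass:geometry}(a) hold, and let $0\le V^\star-V\le E\le\bar E$. For every state $s$ and every $\nu$ with $\KL(\nu\,\|\,\rho_\beta)<\infty$,
\[
\tau^2\cI(\nu\,\|\,G[V]_s)\ge2\mu\omega\bigl(V^\star(s)-(T^\nu V)(s)-qE\bigr).
\]
\end{proposition}

\begin{proof}
We may assume that the left-hand side is finite. Let $g:=\gamma P(V^\star-V)(s,\cdot)$. Since $G[V]_s\propto\pi^\star_se^{-g/\tau}$,
\begin{equation}\label{eq:scores}
\tau\nabla\log(\nu/\pi^\star_s)=\tau\nabla\log(\nu/G[V]_s)-\nabla g.
\end{equation}
Now use~\eqref{eq:gibbs} at $V^\star$, the LSI of $\pi^\star_s$, and $|x+y|^2\le|x|^2/\omega+|y|^2/(1-\omega)$:
\[
V^\star(s)-(T^\nu V)(s)=\tau\KL(\nu\,\|\,\pi^\star_s)+\nu(g)
\le\frac{\tau^2\cI(\nu\,\|\,G[V]_s)}{2\mu\omega}+\nu\Bigl(g+\frac{|\nabla g|^2}{2\mu(1-\omega)}\Bigr).
\]
Lemma~\ref{lem:slope} bounds the last term by $qE$.
\end{proof}

Comparing scores as in~\eqref{eq:scores} is a standard way to obtain an LSI with an additive defect for a perturbed measure~\cite{aida}. Removing the defect would cost an exponential factor. Here it need not be removed, because it is strictly smaller than the current value gap and shrinks with that gap.

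\section{Convergence of WPG below the Critical Gap}\label{sec:wpg}

This section applies Proposition~\ref{prop:dominance} to the two WPG dynamics with exact policy evaluation.

\subsection{Main Convergence Result}

Let $L_\star\ge\mu$ be such that every $Q^\star(s,\cdot)$ is $L_\star$-smooth, and set
\[
\lambda:=2\mu\omega(1-q),\qquad L:=L_\star+\gamma\Lambda\bar E,\qquad C_1:=\frac{12\tau dL^2}{\lambda(1-\gamma)}.
\]

\begin{theorem}[Temperature-independent convergence]\label{thm:wpg}
Let Assumptions~\ref{ass:regular} and~\ref{ass:geometry}(a) hold, and let $\pi_0$ be admissible with $E^{\pi_0}\le\bar E<\Ec$.
\begin{enumerate}[label=(\roman*)]
\item The solution of~\eqref{eq:WPGF} satisfies $E(t)\le e^{-\lambda t}E(0)$ for all $t\ge0$.
\item If $0<\eta\le\min\{1/(4L),\bar E/C_1\}$, the iterates of~\eqref{eq:WPG} are admissible and satisfy
\[
E_k\le e^{-\lambda\eta k/4}E_0+C_1\eta,\qquad k\ge0.
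\]
\end{enumerate}
\end{theorem}

For example, $\bar E=\Ec/4$ gives $\lambda\ge\mu\min\{1-\gamma,\frac14\}$. In general, part~(ii) reaches accuracy $\varepsilon\le\bar E$ in $O\bigl(\lambda^{-1}(L+C_1/\varepsilon)\log(2\bar E/\varepsilon)\bigr)$ iterations.

\begin{remark}[Comparison with~\cite{zgl}]
Under the same LSI, Theorem~4 of~\cite{zgl} requires $E(0)<\tau/\gamma$ and $E(0)=O((1-\gamma)^2)$. In contrast, $\Ec\ge\mu/\Lambda$ for all $\tau$ and $\gamma$. Their rate $2\mu$ is faster than $\lambda$, and it takes over once the flow reaches their neighborhood. Under the stronger Assumption~\ref{ass:geometry}(b), the argument of their Lemma~8(ii) keeps $Q^{\pi_t}$ strongly concave for $E(0)<\mu/(\gamma\Lambda)=\gamma\Ec/(2-\gamma)$, which already gives a temperature-independent rate in that range. Between this radius and $\Ec$, the Gibbs policies can have exponentially small LSI constants (Remark~\ref{rem:wells}).
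\end{remark}

\subsection{Proof of Theorem~\ref{thm:wpg}}

\paragraph{Proof strategy.} We follow the statewise scheme of~\cite{zgl}. Proposition~\ref{prop:dominance} replaces both their LSI along the trajectory and their comparison of the Bellman residual with the value gap.

\begin{proof}
\emph{Part~(i).} By~(F1), $E(t)\le E(0)\le\bar E$. Apply Proposition~\ref{prop:dominance} with $V=V_t$, $E=E(t)$ and $\nu=\pi_t(\cdot\mid s)$. Since $T^{\pi_t}V_t=V_t$, (F1) gives
\[
\dot W_t(s)\le-2\mu\omega\bigl(W_t(s)-qE(t)\bigr).
\]
Multiply by $e^{2\mu\omega t}$, integrate from $t_0>0$ at each state, and then take the supremum over states. The continuous function $u(t):=e^{2\mu\omega t}E(t)$ satisfies $u(t)\le u(t_0)+2\mu\omega q\int_{t_0}^tu$. Gr\"onwall's inequality gives $E(t)\le e^{-\lambda(t-t_0)}E(t_0)\le e^{-\lambda(t-t_0)}E(0)$. Let $t_0\downarrow0$.

\emph{Part~(ii).} Suppose that $\pi_k$ is admissible and $E_k\le\bar E$. Then $Q^{\pi_k}=Q^\star-\gamma PW_k$ is $L$-smooth. At state $s$, let $\nu_t$ be the interpolation of~(F2) from $\nu_0=\pi_k(\cdot\mid s)$ to $\nu_\eta=\pi_{k+1}(\cdot\mid s)$. Set $D_t(s):=V^\star(s)-(T^{\nu_t}V_k)(s)$, so that $D_0=W_k$. By~\eqref{eq:gibbs}, (F2) and Proposition~\ref{prop:dominance},
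\[
\dot D_t\le-\mu\omega\max\{D_t-qE_k,0\}+6\tau dL^2t.
\]
Let $b:=3\tau dL^2\eta^2$. Using the two arguments of the maximum in turn gives
\[
D_\eta\le D_0+b,\qquad D_\eta\le qE_k+e^{-\mu\omega\eta}(1-q)E_k+b\le\Bigl(1-\frac{\lambda\eta}4\Bigr)E_k+b.
\]
The last step uses $1-e^{-x}\ge x/2$ for $x=\mu\omega\eta\le1$. The upper bound on $D_\eta$ is uniform in $s$, so $\pi_{k+1}$ is admissible. In~\eqref{eq:pdl} with $\pi=\pi_{k+1}$ and $V=V_k$, we have $T^\pi V-V=D_0-D_\eta\ge-b$. Keeping the term $n=0$ and bounding the others gives $V_{k+1}-V_k\ge D_0-D_\eta-\gamma b/(1-\gamma)$. Hence $W_{k+1}\le D_\eta+\gamma b/(1-\gamma)$, and
\[
E_{k+1}\le\Bigl(1-\frac{\lambda\eta}4\Bigr)E_k+\frac b{1-\gamma}=\Bigl(1-\frac{\lambda\eta}4\Bigr)E_k+\frac{\lambda\eta}4\,C_1\eta.
\]
Since $C_1\eta\le\bar E$, this gives $E_{k+1}\le\bar E$ and closes the induction. Iterating the recursion proves the bound.
\end{proof}

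\section{Density-Free Planning below the Critical Gap}\label{sec:planner}

An iteration of~\eqref{eq:WPG} uses the exact value of the current policy, including its entropy. To compare with a lower bound for arbitrary algorithms, we must also pay for evaluation. This section does so for finite $\cS$, with no loss in the threshold.

\subsection{Main Planning Result}

\begin{definition}[Planner]
A \emph{query} $(s,a)$ returns $r(s,a)$, the vector $P(\cdot\mid s,a)$, and their action gradients. A \emph{planner} is a randomized algorithm that receives a state, makes a bounded number of adaptive queries, and returns an action. It knows $\cS,d,\gamma,\beta,\tau$ and the constants in the assumptions. The law of its output at each state defines its policy $\widehat\pi$.
\end{definition}

Running time counts queries, operations on real numbers, and Gaussian or uniform random draws. The \emph{size} of a problem is a number $K\ge2$ that bounds
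\[
|\cS|,\quad d,\quad\tau,\quad\|r\|_\infty,\quad G_r,\quad L_r,\quad\Lambda,\quad\beta^{\pm1},\quad\mu^{\pm1},\quad\bar E^{\pm1}.
\]
It need not bound $1/\tau$.

\begin{theorem}[Polynomial-time planning]\label{thm:planner}
Let $\cS$ be finite and $\tau\ge0$. Let Assumptions~\ref{ass:regular} and~\ref{ass:geometry}(b) hold, and suppose that $\osc V^\star\le\bar E<\Ec$. For every $\varepsilon\in(0,1)$, there is a planner with $E^{\widehat\pi}\le\varepsilon$ whose running time is bounded by a universal polynomial in $K$, $1/(1-q)$ and $1/\varepsilon$.
\end{theorem}

A known $V$ with $\osc(V^\star-V)\le\bar E$ can replace the bound on $\osc V^\star$: apply the theorem to the shaped reward $r+\gamma PV-V$. We have not optimized the degree of the polynomial.

\subsection{A Bellman Backup without Mixing}\label{sec:backup}

Fix a state $s$ and a value estimate $0\le V\le2\bar E$. In this section, let $L:=\beta+L_r+2\Lambda\bar E$, so that $Q_V$ and $Q^\star$ are $L$-smooth. Write $\Omega:=\osc(r+\gamma PV)\le4K$.

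Approximate stationarity is cheap, as observed by Balasubramanian et al.~\cite{bala}. For $\tau>0$, run $N$ interpolated Euler steps of size $\eta\le1/(4L)$ with drift $\nabla_aQ_V(s,\cdot)$, starting from $\rho_\beta$. Let $\nu$ be the law at a uniformly random time in $[0,N\eta]$. By~\eqref{eq:gibbs}, $\tau\KL(\rho_\beta\,\|\,G[V]_s)\le\Omega$. Summing~(F2) and using convexity of the Fisher information gives
\begin{equation}\label{eq:actor}
\tau^2\cI(\nu\,\|\,G[V]_s)\le\frac{2\Omega}{N\eta}+6\tau dL^2\eta.
\end{equation}
Similarly, $N$ steps of gradient ascent from $0$ with step $1/L$ visit a point $a$ with
\begin{equation}\label{eq:actor0}
|\nabla_aQ_V(s,a)|^2\le2L\Omega/N.
\end{equation}

We need a computable substitute for $T^\nu V$ that obeys the bound behind Proposition~\ref{prop:dominance}.

\begin{proposition}[Density-free backup]\label{prop:backup}
Under the hypotheses of Theorem~\ref{thm:planner}, let $0\le V\le2\bar E$, $s\in\cS$ and $\delta\in(0,1)$. Set $g:=\gamma P(V^\star-V)(s,\cdot)$. In time polynomial in $K/\delta$, one can compute a number $\widehat v(s)$ such that, with probability at least $1-\delta$,
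\begin{equation}\label{eq:backup}
\inf_ag-\delta\ \le\ V^\star(s)-\widehat v(s)\ \le\ \sup_a\Bigl(g+\frac{|\nabla g|^2}{2\mu}\Bigr)+\delta.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:backup}. We describe the estimator here, in units where $\tau=\mu=1$. It has a parameter $H\ge1$ and an integer parameter $J\ge1$.
\begin{enumerate}
\item Independently draw $X_0\sim\nu$ as in~\eqref{eq:actor}, $\kappa$ uniform on $[0,H]$, and $\xi\sim\mathcal N(0,I_d)$. Set $y:=\kappa X_0+\sqrt\kappa\,\xi$.
\item Starting from $X_0$, simulate
\begin{equation}\label{eq:tilted}
\dd X_t=\bigl(\nabla_aQ_V(s,X_t)+y-\kappa X_t\bigr)\dd t+\sqrt2\,\dd B_t,\qquad0\le t\le J.
\end{equation}
\item With $\bar X:=J^{-1}\sum_{j=1}^JX_j$, compute
\begin{equation}\label{eq:Z}
Z:=Q_V(s,X_0)+\frac d2\log\frac{e\beta}H+\frac H{2J}\sum_{j=1}^J|X_j-\bar X|^2.
\end{equation}
\end{enumerate}
The backup averages independent copies of $Z$.

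The estimator rests on the I-MMSE relation~\cite{guo}, which writes entropy as an integral of posterior variances. The posteriors are the Gaussian tilts of stochastic localization~\cite{eldan}. A chain that does not mix sees only the variance within its own well. We show that the variance it misses, measured about the posterior mean under $\pi^\star_s$, is at most $\nu(|\nabla g|^2)/(1+\kappa)^2$ up to small errors. Since $\int_0^\infty(1+\kappa)^{-2}\dd\kappa=1$, the loss has exactly the constant that the LSI gives. Locally stationary laws of slowly mixing chains have been used for other problems by Liu et al.~\cite{liu}.

\subsection{Proof of Theorem~\ref{thm:planner}}

\begin{proof}
Start from $V^{(0)}=0$. Given $V^{(j)}$, compute $\widehat v$ at every state by Proposition~\ref{prop:backup}, and set
\[
V^{(j+1)}:=\min\bigl\{\widehat v-\min_s\widehat v(s),\ 2\bar E\bigr\}.
\]
Let $e_j:=\osc(V^\star-V^{(j)})$. Then $e_0\le\bar E$, and $e_j\le3\bar E$ always. Take $\delta\le(1-q)\bar E/2$.

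Suppose that $e_j\le\bar E$ and that~\eqref{eq:backup} holds at every state. Let $w:=\min_s(V^\star-V^{(j)})(s)$. Lemma~\ref{lem:slope}, applied to $W=V^\star-V^{(j)}-w$ and $E=e_j$, gives
\[
\gamma w-\delta\le V^\star-\widehat v\le\gamma w+qe_j+\delta.
\]
Thus $\osc(V^\star-\widehat v)\le qe_j+2\delta\le\bar E$. It follows that $\osc\widehat v\le2\bar E$, so the truncation is inactive and $e_{j+1}\le qe_j+2\delta\le\bar E$. A union bound over $n$ rounds gives
\begin{equation}\label{eq:en}
\E e_n^2\le\Bigl(q^n\bar E+\frac{2\delta}{1-q}\Bigr)^2+9\bar E^2n|\cS|\delta.
\end{equation}

On input $s$, the planner computes $V^{(n)}$. If $\tau>0$, it returns a draw from a law $\nu$ with $\tau^2\cI(\nu\,\|\,G[V^{(n)}]_s)\le\delta$, using~\eqref{eq:actor}. The LSI of $\pi^\star_s$, \eqref{eq:scores} and~\eqref{eq:gradP} give
\[
V^\star(s)-(T^\nu V^\star)(s)\le(\delta+\Lambda e_n^2)/\mu.
\]
If $\tau=0$, it returns a point $a$ with $|\nabla_aQ_{V^{(n)}}(s,a)|^2\le\delta$, using~\eqref{eq:actor0}. The same bound then holds for the point mass at $a$, because $\max Q^\star-Q^\star\le|\nabla_aQ^\star|^2/(2\mu)$. The left-hand side is convex in $\nu$, and $\widehat\pi_s$ is the average of $\nu$ over the law of $V^{(n)}$. Hence~\eqref{eq:pdl} with $V=V^\star$ gives
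\[
E^{\widehat\pi}\le\frac{\delta+\Lambda\,\E e_n^2}{\mu(1-\gamma)}.
\]
By~\eqref{eq:en} and $1-\gamma\ge1-q$, this is at most $\varepsilon$ when first $n$ and then $1/\delta$ are chosen polynomially large in $K$, $1/(1-q)$ and $1/\varepsilon$.
\end{proof}

\section{Exponential Lower Bounds above the Critical Gap}\label{sec:lower}

This section shows that the constant in~\eqref{eq:Ec} is exact for every discount factor. Section~\ref{sec:lower-main} states the result, Section~\ref{sec:construction} builds the instances, and Section~\ref{sec:lower-proof} analyzes them.

\subsection{Main Lower Bound}\label{sec:lower-main}

\begin{theorem}[Intractability above the critical gap]\label{thm:lower}
Fix $\gamma,\varepsilon\in(0,1)$. There are positive constants $c,C,\beta,\mu$ and an integer $k$, depending only on $\gamma$ and $\varepsilon$, with the following property. For every $d\ge1$ and $0\le\tau\le c/d$, there are MDPs $\cM_\sigma$, $\sigma\in\{\pm1\}^d$, with $(2d)^k$ states and a common transition kernel. They satisfy Assumption~\ref{ass:regular} with $\|r\|_\infty,G_r,L_r\le C$, they satisfy~\eqref{eq:Lambda} with $\Lambda=1$, and the following hold.
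\begin{enumerate}[label=(\roman*)]
\item In every $\cM_\sigma$, $Q^\star$ is $\mu$-strongly concave at all states, and
\[
\osc V^\star\le(1+\varepsilon)\Ec,\qquad E^{\rho_\beta}\le(1+\varepsilon)\Ec.
\]
\item If $d\ge C$, every planner that makes at most $e^{cd}$ queries has $E^{\widehat\pi}\ge\Ec$ in some $\cM_\sigma$.
\item If $\tau>0$, then in every $\cM_\sigma$ the solution of~\eqref{eq:WPGF} from $\pi_0=\rho_\beta$ has $E(t)\ge\Ec$ for all $t\le e^{c/\tau}$.
\end{enumerate}
\end{theorem}

Rescaling actions and rewards gives any prescribed $\mu$ and $\Lambda$. The gap $\Ec$ in~(ii) and~(iii) occurs on a fraction $2^{-k}$ of the states. The loss is therefore also bounded below, independently of $d$, under a uniform initial distribution. Sharpness refers to the constant $\Lambda$ in~\eqref{eq:Lambda}; the constant $L_p$ of these instances is $2\sqrt d$.

\begin{corollary}[Computational phase transition]
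Fix $\gamma\in(0,1)$ and $\chi>0$. Consider finite-state MDPs satisfying Assumptions~\ref{ass:regular} and~\ref{ass:geometry}(b) with $\osc V^\star\le\bar E:=\chi\Ec$. If $\chi<1$, this class has a planner whose running time is polynomial in the size $K$ and the inverse accuracy. If $\chi>1$, it has no planner with polynomial query complexity, even for a fixed accuracy and $\tau=0$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:planner}. For the second, apply Theorem~\ref{thm:lower} with $\varepsilon\le\chi-1$. Its instances have size $O(d^k)$.
\end{proof}

\begin{remark}[The exponential dependence on temperature is necessary]
If $\tau d>c$, use the construction on $\lfloor c/\tau\rfloor$ coordinates, and let $r$ and $P$ ignore the others. This changes neither $V^\star$ nor the proof of~(ii). For small $\tau$ and large $d$, the lower bound becomes $\exp(\Omega(\min\{d,1/\tau\}))$, with rewards and values bounded by constants. Thus no algorithm removes the factor $e^{\Theta(1/\tau)}$ in the global bounds of~\cite{zgl} at a cost polynomial in $d$, even when $Q^\star$ is strongly concave.
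\end{remark}

\begin{remark}[Finite horizons]
In a finite-horizon problem with concave optimal Q-functions, backward induction meets only concave one-step problems, so this obstruction does not arise. Truncating a discounted problem does not help, because the Q-functions of the truncated problem need not be concave.
\end{remark}

\subsection{Construction of the Hard Instances}\label{sec:construction}

We hide a random direction, as in classical oracle lower bounds~\cite{nemirovski}. Two obstacles are specific to this problem. First, concavity forces the gradient of $Q^\star$ to point toward the hidden action. This gradient must therefore come from differences in future values that cannot be seen until the hidden action is found. Second, states with high and low optimal value must look alike. We resolve both by letting the state record the last $k$ random outcomes.

\paragraph{Transitions.}
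Let $\psi(t):=2t-t|t|$ for $|t|\le1$ and $\psi(t):=\operatorname{sign}t$ otherwise. Then $|\psi|\le1$, and $\psi'(t)=2\max\{1-|t|,0\}$ is $2$-Lipschitz. A \emph{letter} is a pair $(i,z)\in\{1,\dots,d\}\times\{\pm1\}$, and a state is a word of $k$ letters. Under action $a$, the first letter is deleted, and the letter $(i,z)$ is appended with probability
\[
\frac{1+z\,\psi(\sqrt d\,a_i)}{2d}.
\]
For any $f:\cS\to\R$, the function $(Pf)(s,\cdot)$ is a constant plus $(2d)^{-1}\sum_if_i\psi(\sqrt d\,a_i)$, with coefficients $|f_i|\le\osc f$. Its $i$th partial derivative depends only on $a_i$ and is $(\osc f)$-Lipschitz. Hence~\eqref{eq:Lambda} holds with $\Lambda=1$. The transition bounds in Assumption~\ref{ass:regular} hold with $G_p=L_p=2\sqrt d$.

Given $\sigma$, call $(i,z)$ \emph{good} if $z=\sigma_i$, and set $u:=\sigma/\sqrt d$. The probability of appending a good letter is
\[
\phi(a):=\frac12+\frac1{2d}\sum_{i=1}^d\sigma_i\psi(\sqrt d\,a_i).
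\]
This function takes values in $[0,1]$, is $1$-smooth, and satisfies
\begin{equation}\label{eq:phi}
\phi(0)=\tfrac12,\qquad\nabla\phi(0)=u,\qquad|\nabla\phi|\le1.
\end{equation}
Thus $\phi$ attains equality in~\eqref{eq:landau} at the origin, which is why the construction matches Lemma~\ref{lem:slope}.

\paragraph{Rewards.}
The next lemma is proved in Appendix~\ref{app:reward}.

\begin{lemma}[Hidden reward]\label{lem:reward}
Let $R\ge1$ and $m\ge4$, and set $\beta:=m+1/R$ and $\varrho:=1/(m^2R)$. For each $\sigma$, there is a function $r_\sigma:\R^d\to[0,\infty)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Its supremum, Lipschitz constant and smoothness constant are bounded in terms of $m$ and $R$ only.
\item Both $r_\sigma$ and $\nabla r_\sigma$ vanish outside $\mathcal H_\sigma:=\{a:\langle a,u\rangle>|a|/m+\varrho\}$.
\item The function $F:=r_\sigma+\phi-\frac\beta2|\cdot|^2$ is $(1/R)$-strongly concave and $9m$-smooth, and
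\[
\frac{1+R}2-\frac{6R^2}m\le F(Ru)\le\max F\le\frac{1+R}2.
\]
\end{enumerate}
\end{lemma}

Take $R:=(2-\gamma)/\gamma$, so that $(1+R)/2=1/\gamma$. In $\cM_\sigma$, set $r(s,a):=r_\sigma(a)$ if all $k$ letters of $s$ are good, and $r(s,a):=0$ otherwise.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower-proof}

\begin{proof}
\emph{Part~(i).} We exhibit an approximate solution of the Bellman equation. Let $\ell(s)\in\{0,\dots,k\}$ be the length of the longest suffix of $s$ consisting of good letters. Define $\bar V(s):=v_{\ell(s)}$, where
\[
v_0:=0,\qquad v_\ell:=\gamma^{-1}(\gamma/2)^{k-\ell}\quad(1\le\ell\le k).
\]
Under action $a$, the suffix length becomes $\min\{\ell+1,k\}$ with probability $\phi(a)$, and $0$ otherwise.

If $\ell(s)=k$, then $Q_{\bar V}(s,\cdot)=F$, whose maximum is within $6R^2/m$ of $v_k=1/\gamma$. If $\ell(s)=\ell<k$, then
\[
Q_{\bar V}(s,\cdot)=w\phi-\tfrac\beta2|\cdot|^2,\qquad w:=\gamma v_{\ell+1}\in[0,1].
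\]
This function is $(\beta-1)$-strongly concave, so~\eqref{eq:phi} places its maximum in $[w/2,w/2+1/m]$. Here $w/2=v_\ell$ if $\ell\ge1$, and $w/2\le2^{-k}$ if $\ell=0$. At every state, $Q_{\bar V}$ is $(1/R)$-strongly concave and $9m$-smooth. By~\eqref{eq:laplace} and the contraction property of $T^\star$,
\[
\|V^\star-\bar V\|_\infty\le\frac{\|T^\star\bar V-\bar V\|_\infty}{1-\gamma}\le\frac1{1-\gamma}\Bigl(\frac{6R^2}m+2^{-k}+\frac{\tau d}2\log(9mR)\Bigr).
\]
Choose $m$ and $k$ large, and then $c$ small, so that this is at most $\varepsilon/(8R)$ whenever $\tau d\le c$.

By~\eqref{eq:Lambda}, $Q^\star=Q_{\bar V}+\gamma P(V^\star-\bar V)$ is then strongly concave with modulus $\mu:=(1-\varepsilon/4)/R$. For this $\mu$,
\[
\Ec=\frac{1-\varepsilon/4}\gamma.
\]
Since $r\ge0$, we have $0\le V^{\rho_\beta}\le V^\star\le(1+\varepsilon/8)/\gamma\le(1+\varepsilon)\Ec$, which proves part~(i). We also record that
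\begin{equation}\label{eq:good}
V^\star(s)\ge\frac1\gamma-\frac\varepsilon8\ge\Ec+\frac\varepsilon8\qquad\text{if }\ell(s)=k.
\end{equation}
The regularization cost is nonnegative, so every policy satisfies
\begin{equation}\label{eq:value-upper}
V^\pi\le\frac{\|r\|_\infty}{1-\gamma}\max_s\pi_s(\mathcal H_\sigma),
\end{equation}
where the value $-\infty$ is allowed for policies with infinite cost.

\emph{Part~(ii).} Let $\sigma$ be uniform. For each fixed $a$, Hoeffding's inequality gives
\[
\mathbb P(a\in\mathcal H_\sigma)\le\mathbb P\bigl(\langle a,\sigma\rangle>\sqrt d\,|a|/m\bigr)\le e^{-d/(2m^2)}.
\]
Consider a planner with at most $N$ queries. Fix its input state and its random seed, and run it with the common kernel and $r\equiv0$. The queried actions and the output form a list of at most $N+1$ points that does not depend on $\sigma$. If none lies in $\mathcal H_\sigma$, then Lemma~\ref{lem:reward}(ii) shows that the run in $\cM_\sigma$ is identical, so its output is outside $\mathcal H_\sigma$. Averaging over seeds and summing over states gives
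\[
\E_\sigma\max_s\widehat\pi_s(\mathcal H_\sigma)\le(2d)^k(N+1)e^{-d/(2m^2)},
\]
where $\widehat\pi$ is the policy of the planner in $\cM_\sigma$. For $N\le e^{d/(4m^2)}$, the right-hand side tends to zero as $d\to\infty$. For large $d$, \eqref{eq:value-upper} therefore gives $V^{\widehat\pi}\le\varepsilon/8$ for some $\sigma$. By~\eqref{eq:good}, $E^{\widehat\pi}\ge\Ec$.

\emph{Part~(iii).} Let $\zeta:=\min\{\varepsilon,\beta\varrho\}/8$ and $x:=\beta\varrho^2/(16\tau)$. Decrease $c$ so that $x\ge d$. Set $T:=\inf\{t:\max_sV_t(s)>\zeta\}$. By~\eqref{eq:good}, it suffices to show that $T>e^x$, and we may assume $T<\infty$. By~(F1) and finiteness of $\cS$, $V_t$ is continuous and nonnegative, so $\max_sV_T(s)\ge\zeta$.

The ball $\{|a|\le\varrho\}$ is disjoint from $\mathcal H_\sigma$. For $t<T$, the drift on this ball is $-\beta a+\gamma\nabla_aPV_t$, and $|\nabla_aPV_t|\le\zeta\le\beta\varrho/8$ by~\eqref{eq:gradP}. Let $\mathcal L_t$ be the generator of the action process at any fixed state, and let $\Phi(a):=e^{\beta|a|^2/(4\tau)}$. Since $x\ge d$, on this ball
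\[
\mathcal L_t\Phi\le\frac{\beta^2}{4\tau}\Bigl(-|a|^2+\frac{\varrho|a|}4+\frac{\varrho^2}8\Bigr)\Phi.
\]
The bracket is nonpositive for $|a|\ge\varrho/2$ and never exceeds $\varrho^2/4$. Thus $\mathcal L_t\Phi\le\beta xe^x\le\beta e^{2x}$. Also $\rho_\beta(\Phi)=2^{d/2}\le e^{2x}$, and $\Phi\ge e^{4x}$ for $|a|\ge\varrho$. It\^o's formula, stopped when $|A_t|\ge\varrho$ for the first time, gives
\[
\mathbb P(|A_T|\ge\varrho)\le(1+\beta T)e^{-2x}.
\]
By~\eqref{eq:value-upper}, $\zeta\le\|r\|_\infty(1+\beta T)e^{-2x}/(1-\gamma)$. This forces $T>e^x$ once $x$ exceeds a constant depending on $\gamma$ and $\varepsilon$. A final decrease of $c$ completes the proof.
\end{proof}

\begin{remark}[Spurious wells below the critical gap]\label{rem:wells}
Lemma~\ref{lem:reward} also shows that Theorem~\ref{thm:wpg} covers metastable Gibbs policies. Take $d=1$, $1<R<(2-\gamma)/\gamma$ and $m$ large. A root state has reward $r_\sigma+\phi$ and moves to two absorbing states with probabilities $\phi$ and $1-\phi$. Both absorbing states have $r=0$. Then $Q^\star=F$ at the root, and $\mu=1/R$ and $\Lambda=1$ give $\Ec>1/\gamma$. Let $\pi_0$ be optimal except at the first absorbing state, where it is a translate of $\rho_\beta$ with value $-1/\gamma$. Then $E^{\pi_0}=1/\gamma<\Ec$. At the root, $Q^{\pi_0}=F-\phi$ has a strict local maximum of height $0$ at the origin and is positive at $Ru$. Its Gibbs policy therefore has LSI constant $e^{-\Omega(1/\tau)}$, by the usual bottleneck test function~\cite{hks}. Nevertheless, the flow converges at a rate independent of $\tau$.
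\end{remark}

\section{Concluding Remarks}

The geometry of the optimal policy guarantees efficient policy optimization up to the value gap $(2-\gamma)\mu/(\gamma^2\Lambda)$, and no further. Below this gap, approximate stationarity of the actor gives a Bellman contraction, so neither mixing nor exact entropies are needed. Above it, the concavity of $Q^\star$ can depend on future values that no efficient algorithm discovers. Three questions remain open: the complexity exactly at $\Ec$, density-free planning under an LSI alone, and planning with function approximation on infinite state spaces.

\appendix
\section{Analysis of the Density-Free Backup}\label{app:backup}

This appendix proves Proposition~\ref{prop:backup}. We fix $s$ and write $Q^\star$ and $Q:=Q_V=Q^\star-g$ as functions of the action. Since $\osc(V^\star-V)\le3\bar E$, \eqref{eq:gradP} gives $|\nabla g|\le3\sqrt\Lambda\bar E$.

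\subsection{Reduction to Unit Temperature}

Suppose first that $\tau d\log(L/\mu)\le\delta$. Take $a$ from~\eqref{eq:actor0} and return $\widehat v(s):=Q(a)$. Strong concavity gives
\[
g(a)\le\max Q^\star-Q(a)\le g(a)+\frac{|\nabla g(a)+\nabla Q(a)|^2}{2\mu}.
\]
By~\eqref{eq:laplace}, $|V^\star(s)-\max Q^\star|\le\delta/2$. Polynomially many gradient steps therefore give~\eqref{eq:backup}.

Otherwise, $1/\tau$ is polynomially bounded in $K/\delta$. Divide rewards and values by $\tau$, and multiply actions by $\sqrt{\mu/\tau}$. This makes $\tau=\mu=1$ and divides $g+|\nabla g|^2/(2\mu)$ by the original temperature. All constants, and the required accuracy, change by polynomial factors. We use these units from now on.

Below, $C$ denotes a quantity bounded by a universal polynomial in $K/\delta$. It does not depend on $H$, $J$, $\kappa$, $t$, or the parameters in~\eqref{eq:actor}. By~\eqref{eq:actor}, for any $\iota\in(0,1)$ we can arrange
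\[
\cI(\nu\,\|\,G)\le\iota,\qquad G:=G[V]_s,
\]
at a cost polynomial in $C/\iota$.

\subsection{A Formula for the Log-Partition Function}

Let $p_{\kappa,y}(z)\propto\exp\bigl(Q^\star(z)+\langle y,z\rangle-\kappa|z|^2/2\bigr)$. This law is $(1+\kappa)$-strongly log-concave. Denote its mean by $M_\kappa(y)$. The following is a pointwise form of the I-MMSE relation~\cite{guo,kong}, with an explicit truncation error.

\begin{lemma}[Truncated I-MMSE identity]\label{lem:immse}
For every $x\in\R^d$ and $\xi\sim\mathcal N(0,I_d)$,
\[
\Bigl|V^\star(s)-Q^\star(x)-\frac d2\log\frac{e\beta}H-\frac12\int_0^H\E\bigl|x-M_\kappa(\kappa x+\sqrt\kappa\,\xi)\bigr|^2\dd\kappa\Bigr|\le\frac{dL+|\nabla Q^\star(x)|^2}H.
\]
\end{lemma}

\begin{proof}
Set
\[
A(\kappa):=\E\log\int\exp\Bigl(Q^\star(z)-\frac\kappa2|z-x|^2+\sqrt\kappa\,\langle\xi,z-x\rangle\Bigr)\dd z.
\]
By~\eqref{eq:gibbs}, $A(0)=V^\star(s)+\frac d2\log(2\pi/\beta)$. The integrand is proportional to $p_{\kappa,y}$ with $y=\kappa x+\sqrt\kappa\,\xi$. Write $M$ and $\Sigma$ for its mean and covariance. Since $\nabla_yM_\kappa(y)=\Sigma$, Gaussian integration by parts gives $\E\langle\xi,M-x\rangle=\sqrt\kappa\,\E\tr\Sigma$. Strong concavity justifies differentiation under the integrals, so
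\[
A'(\kappa)=-\tfrac12\E\bigl[|M-x|^2+\tr\Sigma\bigr]+\frac{\E\langle\xi,M-x\rangle}{2\sqrt\kappa}=-\tfrac12\E|M-x|^2.
\]
Completing the square, with an independent standard Gaussian $\xi'$, gives
\[
A(H)=\frac d2\log\frac{2\pi e}H+\E_\xi\log\E_{\xi'}\exp Q^\star\Bigl(x+\frac{\xi+\xi'}{\sqrt H}\Bigr).
\]
The last term is at least $Q^\star(x)-dL/H$ by Jensen's inequality and smoothness. It is at most $Q^\star(x)+|\nabla Q^\star(x)|^2/(2H)$ by concavity. Integrating $A'$ over $[0,H]$ proves the lemma.
\end{proof}

\subsection{Bias and Cost of the Estimator}

In Steps~1--3, we condition on $\kappa>0$, write $M:=M_\kappa(y)$, and use $\|\cdot\|_p$ for the $L^p$ norm of a random vector.

\emph{Step 1: coupling and moments.}
The Euler chain that produces $X_0$ has drift $-\beta a+h(a)$ with $|h|\le C$, and its steps satisfy $\eta\beta\le1/4$. Unrolling the recursion writes each full or partial iterate as a centered Gaussian with covariance at most $(2/\beta)I_d$, plus a vector of norm at most $\sup|h|/\beta$. Hence $\|X_0\|_4+\|\nabla Q^\star(X_0)\|_4\le C$.

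Given $(X_0,y)$, draw $X_0^\star\sim p_{\kappa,y}$. Let $X^\star$ solve~\eqref{eq:tilted} with $Q^\star$ in place of $Q$ and with the same Brownian motion. Given $y$, this process is stationary with law $p_{\kappa,y}$. Strong concavity gives
\begin{equation}\label{eq:coupling}
|X_t-X_t^\star|\le e^{-t}|X_0-X_0^\star|+\int_0^te^{-(1+\kappa)(t-t')}|\nabla g(X_{t'})|\,\dd t'.
\end{equation}
Let $z_y$ be the mode of $p_{\kappa,y}$. Strong concavity also gives
\[
|X_0-z_y|\le\frac{|\nabla Q^\star(X_0)+\sqrt\kappa\,\xi|}{1+\kappa}\le|\nabla Q^\star(X_0)|+|\xi|.
\]
Integration by parts gives $\int|z-z_y|^2\,\dd p_{\kappa,y}\le d$ and $\int|z-z_y|^4\,\dd p_{\kappa,y}\le d(d+2)$. Together with~\eqref{eq:coupling}, these bounds show that
\begin{equation}\label{eq:moments}
\|X_0-X_0^\star\|_4+\sup_{t\ge0}\|X_t-M\|_4\le C.
\end{equation}

\emph{Step 2: the tilted chain is nearly stationary.}
Given $y$, the law $\nu_y$ of $X_0$ and the reversible law $G_y$ of~\eqref{eq:tilted} are obtained from $\nu$ and $G$ by the same tilt $e^{\langle y,x\rangle-\kappa|x|^2/2}$. Their relative score is therefore $\nabla\log(\nu/G)$, and
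\[
\E\,\cI(\nu_y\,\|\,G_y)=\cI(\nu\,\|\,G)\le\iota.
\]
Let $S_t$ be the Markov semigroup of~\eqref{eq:tilted}, which is self-adjoint on $L^2(G_y)$~\cite{bgl}, and let $f:=\sqrt{\nu_y/G_y}$. Given $y$, the law of $X_t$ has density $S_t(f^2)\ge(S_tf)^2$ relative to $G_y$. The spectral theorem and $1-e^{-x}\le x$ give
\[
\int\Bigl(\sqrt{S_t(f^2)}-f\Bigr)^2\dd G_y\le2-2\int fS_tf\,\dd G_y\le2t\int|\nabla f|^2\,\dd G_y=\frac t2\,\cI(\nu_y\,\|\,G_y).
\]
Averaging over $y$ bounds the squared Hellinger distance between the laws of $(X_t,y)$ and $(X_0,y)$ by $t\iota/2$. By the Cauchy--Schwarz inequality, every measurable $\Psi$ with finite norms below satisfies
\begin{equation}\label{eq:stationary}
\bigl|\E\Psi(X_t,y)-\E\Psi(X_0,y)\bigr|\le\sqrt{t\iota/2}\,\bigl(\|\Psi(X_t,y)\|_2+\|\Psi(X_0,y)\|_2\bigr).
\end{equation}
For $\Psi=|x-M_\kappa(y)|^2$ and $\Psi=|\nabla g(x)|^2$, the right-hand side is at most $C\sqrt{J\iota}$ when $t\le J$. This follows from~\eqref{eq:moments} and the bound on $\nabla g$.

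\emph{Step 3: the variance missed by the chain.}
The process $X^\star$ has spectral gap at least one, so $\E\langle X_i^\star-M,X_j^\star-M\rangle\le de^{-|i-j|}$. Its average $\bar X^\star$ over the times $1,\dots,J$ thus satisfies $\E|\bar X^\star-M|^2\le3d/J$. Averaging~\eqref{eq:coupling} and applying Minkowski's inequality gives
\[
\|\bar X-M\|_2\le\frac{\sup_{t\le J}\|\nabla g(X_t)\|_2}{1+\kappa}+\frac C{\sqrt J}.
\]
Squaring and using~\eqref{eq:stationary} yields
\begin{equation}\label{eq:missed}
0\le\E|\bar X-M|^2\le\frac{\nu(|\nabla g|^2)}{(1+\kappa)^2}+C\bigl(J^{-1/2}+\sqrt{J\iota}\bigr).
\end{equation}

\emph{Step 4: the bias.}
The sample variance in~\eqref{eq:Z} decomposes as
\[
\frac1J\sum_{j=1}^J|X_j-\bar X|^2=\frac1J\sum_{j=1}^J|X_j-M|^2-|\bar X-M|^2.
\]
Given $\kappa$, the mean of the first term on the right is within $C\sqrt{J\iota}$ of $\E|X_0-M|^2$, by~\eqref{eq:stationary}. Integrate over $\kappa$, and apply Lemma~\ref{lem:immse} averaged over $x\sim\nu$. Since $Q=Q^\star-g$, we obtain
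\[
\Bigl|V^\star(s)-\E Z-\nu(g)-\frac12\int_0^H\E\bigl[|\bar X-M|^2\bigm|\kappa\bigr]\dd\kappa\Bigr|\le C\bigl(H^{-1}+H\sqrt{J\iota}\bigr).
\]
With $\mathcal E:=C(H^{-1}+HJ^{-1/2}+H\sqrt{J\iota})$, the bound~\eqref{eq:missed} then gives
\[
\nu(g)-\mathcal E\le V^\star(s)-\E Z\le\nu\bigl(g+\tfrac12|\nabla g|^2\bigr)+\mathcal E.
\]
Choose $H$, then $J$, and then $1/\iota$ polynomially large, so that $\mathcal E$ is at most half the required accuracy.

\emph{Step 5: averaging and discretization.}
By Step~1, $\E Z^2\le CH^2$. By Chebyshev's inequality, the average of a polynomial number $n$ of independent copies is within the other half of the required accuracy of $\E Z$, with probability at least $1-\delta/2$.

It remains to replace~\eqref{eq:tilted} by its Euler scheme with step $\eta'$, where $1/\eta'$ is an integer. The drift $b$ of~\eqref{eq:tilted} is $CH$-Lipschitz, and $b(X_0)=\nabla Q(X_0)+\sqrt\kappa\,\xi$. Hence~\eqref{eq:moments} gives $\sup_t\|b(X_t)\|_2\le CH$, and $\E|X_t-X_{t'}|^2\le CH^2|t-t'|$ for $|t-t'|\le1$. Both drifts grow at most linearly, so Girsanov's theorem applies as in~\cite{dalalyan}. It bounds the relative entropy of the diffusion law with respect to the interpolated Euler law by
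\[
\frac14\int_0^J\E\bigl|b(X_t)-b(X_{\eta'\lfloor t/\eta'\rfloor})\bigr|^2\dd t\le CJH^4\eta'.
\]
For $n$ independent copies, Pinsker's inequality bounds the total variation distance by $(CnJH^4\eta')^{1/2}$. This is at most $\delta/2$ for polynomially large $1/\eta'$. The discretized average satisfies~\eqref{eq:backup} with probability at least $1-\delta$, which proves Proposition~\ref{prop:backup}.\qed

\section{The Hidden Reward}\label{app:reward}

This appendix proves Lemma~\ref{lem:reward}. Set $h:=\frac12+R-6R^2/m$ and
\[
f_0(a):=\frac m2|a|^2-\phi(a),\qquad f_1(a):=4m|a-Ru|^2-h.
\]
Both functions are strongly convex and $8m$-smooth. Let $f$ be the convex envelope of $\min\{f_0,f_1\}$. Its Legendre transform is $\max\{f_0^*,f_1^*\}$. A convex function is $L$-smooth if and only if its transform is $(1/L)$-strongly convex~\cite[Proposition~12.60]{rockafellar}, and strong convexity is preserved by maxima. Hence $f$ is convex and $8m$-smooth. Define
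\[
r_\sigma:=f_0-f\ge0.
\]

\emph{Parts~(i) and~(ii).}
Let $\ell_a$ be the tangent plane of $f_0$ at $a$, and set
\[
\Delta(a):=\sup_x\bigl(\ell_a(x)-f_1(x)\bigr)=\ell_a(Ru)+h+\frac{|\nabla f_0(a)|^2}{16m}.
\]
The affine function $\ell_a-\max\{\Delta(a),0\}$ lies below $f_0$ and $f_1$, and hence below $f$. Evaluating it at $a$ gives $r_\sigma(a)\le\max\{\Delta(a),0\}$. Now
\[
\ell_a(Ru)=-\frac m2|a|^2+mR\langle a,u\rangle-\bigl(\phi(a)-\langle\nabla\phi(a),a\rangle\bigr)-R\langle\nabla\phi(a),u\rangle.
\]
Since $\phi$ is $1$-smooth, \eqref{eq:phi} gives
\[
\phi(a)-\langle\nabla\phi(a),a\rangle\ge\frac{1-|a|^2}2,\qquad\langle\nabla\phi(a),u\rangle\ge1-|a|,\qquad|\nabla f_0(a)|^2\le2m^2|a|^2+2.
\]
For $m\ge4$, it follows that
\[
\Delta(a)\le-\frac m4|a|^2+mR\langle a,u\rangle+R|a|+\frac1{8m}-\frac{6R^2}m.
\]
Thus $r_\sigma\le(m+1)^2R^2/m$. The function $r_\sigma$ is $(9m+1)$-smooth, so~\eqref{eq:landau} also bounds its gradient. This proves~(i). If $a\notin\mathcal H_\sigma$, then $mR\langle a,u\rangle\le R|a|+1/m$, and
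\[
\Delta(a)\le-\frac m4|a|^2+2R|a|+\frac9{8m}-\frac{6R^2}m\le\frac{9/8-2R^2}m<0.
\]
Hence $r_\sigma(a)=0$. Such a point minimizes the nonnegative $C^1$ function $r_\sigma$, so $\nabla r_\sigma(a)=0$ as well.

\emph{Part~(iii).}
We have $F=-f-|\cdot|^2/(2R)$, which is $(1/R)$-strongly concave and $9m$-smooth. Since $0\notin\mathcal H_\sigma$, \eqref{eq:phi} gives $F(0)=\frac12$ and $\nabla F(0)=u$. Strong concavity then gives $\max F\le(1+R)/2$. Finally, $f(Ru)\le f_1(Ru)=-h$, so $F(Ru)\ge h-R/2=(1+R)/2-6R^2/m$.\qed

\end{document}
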